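# A Square-Dini Threshold for the Fenchel Dual Functional of Nearly Separable Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a cofinite, strictly convex cost under linear equations which are only assumed to be feasible. We ask how far the cost may depart from separability before the dual functional loses two properties isolated by Auslender: stationary sequences are minimizing, and their primal sequences converge to the solution. Suppose that the interior of the domain is a box, that the Hessian dominates a fixed fraction of its diagonal, and that a modulus $\rho(\delta)$ bounds the correlation between variables whose curvatures are in the ratio $\delta^2$. In dimension at least three, each property holds for all such problems if and only if $\int_0^1\rho(\delta)^2\,d\delta/\delta<\infty$. Otherwise, both fail along one sequence with bounded dual values, for a strongly convex cost. We also determine the closed convex cones of $2\times2$ Hessians which force every convex function bounded below on the plane to be asymptotically well behaved.

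**Key Words.** Fenchel duality, stationary sequences, separable costs, constraint qualifications, Dini conditions.

## 1. Introduction

Dual relaxation methods for separable costs under linear constraints were analyzed by Tseng and Bertsekas (Ref. 1) and by Bertsekas, Hosein, and Tseng (Ref. 2). Auslender (Ref. 3) traced their convergence to two properties of the dual functional. A sequence along which its gradient tends to zero is minimizing, and the associated primal sequence tends to the optimal solution. His Theorem 3.3 proves this for separable costs under a relative interior condition. His Remark 3.3 observes that Ref. 1 requires only feasibility.

The first property is the good asymptotic behavior of Auslender and Crouzeix (Ref. 4). It is known under a relative interior condition without separability (Ref. 5), and for convex polynomials (Ref. 6). Relaxation methods for nonseparable costs are treated in Ref. 7, under continuity and domain assumptions on the cost. The property can fail for strongly coupled functions, such as the classical $x_1^2/x_2$. The counterexamples of Bolte and Pauwels (Ref. 8) for descent methods concern coercive functions, for which it always holds.

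Separability therefore matters when there is no constraint qualification. We determine how much of it is needed. The coupling of two variables is measured by the correlation $|H_{ij}|/\sqrt{H_{ii}H_{jj}}$, where $H$ is the Hessian of the cost. We bound it by $\rho(\delta)$ when $H_{jj}/H_{ii}=\delta^2\le1$. For cofinite, strictly convex costs on a box, with Hessians dominating a fixed fraction of their diagonal, the threshold for both properties is

$$\int_0^1\rho(\delta)^2\,\frac{d\delta}{\delta}<\infty. \tag{1}$$

Thus a correlation of order $(\log(1/\delta))^{-a}$ is harmless when $a>1/2$. When $a=1/2$, it can destroy both properties, however small the constant in front. To our knowledge, neither direction was known.

Section 2 defines the class of costs and derives a family of exchange inequalities from (1). In Section 3, these inequalities are shown to keep each dual level set within bounded distance of a polyhedral cone, which gives both properties.

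Section 4 contains two constructions. The first is a strongly convex cost in three variables for which both properties fail, given any modulus that violates (1). The second shows that an analogous integral test is exact for arbitrary closed convex cones of Hessians in the plane. For convex analysis, we use the terminology of Rockafellar (Ref. 9).

## 2. Preliminaries

**2.1. Stationary Sequences and the Dual Problem.** A sequence $\{p^k\}$ is *stationary* for a convex function $f$ if there are $g^k\in\partial f(p^k)$ with $g^k\to0$. As in Ref. 3, we write $f\in\mathscr F$ if every stationary sequence is minimizing. We write $f\in\mathscr F_1$ if this holds for the stationary sequences along which $f$ is bounded above.

Let $q$ be a closed proper convex function on $\mathbb R^n$, and let $A$ be an $m\times n$ matrix. We study

$$\text{(P)}\qquad \alpha=\inf\{q(x)\mid Ax=b\}$$

under the following assumptions:

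(H1) $q$ is strictly convex on $\operatorname{dom}q$ and cofinite, that is, $q^*$ is finite everywhere;

(H2) $b\in A(\operatorname{dom}q)$.

Then $q$ is inf-compact, (P) has a unique solution $x^*(b)$, and $q^*$ is differentiable. The dual functional and the primal point associated with $p$ are

$$h(p)=q^*(A^tp)-\langle b,p\rangle,\qquad x(p)=\nabla q^*(A^tp).$$

The value function of (P) is closed, by inf-compactness. Hence

$$\inf h=-\alpha,\qquad \nabla h(p)=Ax(p)-b. \tag{2}$$

The two properties in question are:

(F1) $h\in\mathscr F$;

(F2) $\nabla h(p^k)\to0$ implies $x(p^k)\to x^*(b)$.

**2.2. Nearly Separable Costs.** Let $K$ be a closed convex cone of positive semidefinite matrices. A continuous function $f$ *has Hessians in $K$* on an open set $\Omega$ if

$$\int f\,\nabla^2\chi\in K\qquad\text{for every nonnegative }\chi\in C_c^\infty(\Omega).$$

Its mollifications then have ordinary Hessians in $K$. If $\nabla f$ is locally Lipschitz, the condition means that $\nabla^2f\in K$ almost everywhere.

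A *modulus* is a nondecreasing function $\rho:(0,1]\to(0,\infty)$ such that $\rho(\delta)/\delta$ is nonincreasing. Such a function is continuous. For $0<\gamma<1$, let $K(\rho,\gamma)$ be the closed convex cone of positive semidefinite matrices $H$ such that $H\succeq\gamma\operatorname{diag}H$ and

$$2|H_{ij}|\le\rho(\delta)\,(\delta H_{ii}+H_{jj}/\delta),\qquad\forall i\ne j,\ \forall\delta\in(0,1]. \tag{3}$$

When $0<H_{jj}\le H_{ii}$, the choice $\delta=\sqrt{H_{jj}/H_{ii}}$ gives

$$\frac{|H_{ij}|}{\sqrt{H_{ii}H_{jj}}}\le\rho\Big(\sqrt{H_{jj}/H_{ii}}\Big). \tag{4}$$

Conversely, (4) implies (3) with $2\rho$ in place of $\rho$. We use (3) because it is a system of linear inequalities, and so applies to nonsmooth costs.

**Definition 2.1.** The cost $q$ is *$(\rho,\gamma)$-separable* if $\operatorname{int}\operatorname{dom}q$ is a nonempty product of open intervals, bounded or not, on which $q$ has Hessians in $K(\rho,\gamma)$.

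The cone $K(\rho,\gamma)$ contains all nonnegative diagonal matrices. The costs of Theorem 3.3 in Ref. 3 are therefore $(\rho,\gamma)$-separable for every $\rho$ and $\gamma$.

**2.3. Dini Cones and Exchange Inequalities.** Let $\mathscr W$ be a cone of positive semidefinite matrices, not necessarily closed or convex. For vectors $u,v$ and $s>0$, set

$$\psi_{u,v}(s)=\inf\{\langle u,Wu\rangle\mid W\in\mathscr W,\ \langle v,Wv\rangle\le1,\ \langle u,Wv\rangle\le-s\},$$

with $\inf\varnothing=+\infty$. The Cauchy–Schwarz inequality gives $\psi_{u,v}(s)\ge s^2$. Scaling $W$ shows that $\psi_{u,v}(s)/s$ is nondecreasing.

**Definition 2.2.** We call $\mathscr W$ a *Dini cone* if

$$\int_0^1\frac{s\,ds}{\psi_{u,v}(s)}<\infty,\qquad\forall u,v. \tag{5}$$

The ratio $s^2/\psi_{u,v}(s)$ plays the role of a squared correlation, so (5) is a coordinate-free analogue of (1).

**Proposition 2.1.** Let $\mathscr W$ be a Dini cone. For all $u,v$, there is a summable sequence $\sigma_j\ge0$, $j\ge1$, such that

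$$\langle u+2^{-j}\sigma_jv,\ W(u+2^{-j}v)\rangle\ge0,\qquad\forall W\in\mathscr W. \tag{6}$$

**Proof.** Write $\psi=\psi_{u,v}$ and $\beta=2^{-j}$. The set $\{s>0\mid\psi(s)<2\beta s\}$ is contained in $(0,1)$. It is empty or an interval with left endpoint $0$. Let $l_j$ be its length, and set $\sigma_j=\min(1,2l_j/\beta)$. This sequence is summable, because

$$\sum_j2^jl_j=\int_0^1\ \sum_{j:\,2^j<2s/\psi(s)}2^j\ ds\le4\int_0^1\frac{s\,ds}{\psi(s)}.$$

Inequality (6) is clear if $\sigma_j=1$ or $Wv=0$. Otherwise, normalize $\langle v,Wv\rangle=1$ and put $s=-\langle u,Wv\rangle$. We have $2l_j<\beta$, and the left side of (6) equals

$$\langle u,Wu\rangle-(2l_j+\beta)s+2l_j\beta.$$

If $s\le l_j$, then $(2l_j+\beta)s\le2l_j\beta$. If $s>l_j$, then $\langle u,Wu\rangle\ge\psi(s)\ge2\beta s$. In both cases, (6) follows. □

**Definition 2.3.** A finite convex function $f$ has the *exchange property* if, for all $u,v$, there is a summable sequence $\sigma_j\ge0$ such that

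$$f(z+a)+f(z+a')\le f(z)+f(z+a+a') \tag{7}$$

for all $z$, all $j\ge1$, and all $a\in\mathbb R_+(u+2^{-j}\sigma_jv)$, $a'\in\mathbb R_+(u+2^{-j}v)$.

For smooth $f$, the right side of (7) minus the left side is

$$\int_0^1\!\!\int_0^1\langle a,\nabla^2f(z+sa+ta')\,a'\rangle\,ds\,dt.$$

Consequently, smooth functions with Hessians in one Dini cone have the exchange property with common sequences $\sigma_j$, and so do their finite pointwise limits. The property is also preserved by composition with a linear map and by addition of a linear function. In particular, it passes from $q^*$ to $h$.

**Proposition 2.2.** Let $q$ be cofinite and $(\rho,\gamma)$-separable, and assume (1). Then $q^*$ has the exchange property.

**Proof.** Let $\mathscr W$ be the cone of inverses of the positive definite elements of $K(\rho,\gamma)$. For $\delta>0$, set

$$\tilde\rho(\delta)=\rho\big(\min(\delta,1)^{1/n}\big).$$

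This function satisfies (1), and $dd'\tilde\rho(d/d')$ is nondecreasing in each of $d,d'>0$.

(i) Let $W=H^{-1}\in\mathscr W$. Put $d_i=H_{ii}^{-1/2}$, $D=\operatorname{diag}(d_i)$, and $G=DHD$. Then $\gamma I\preceq G\preceq nI$ and $W=DG^{-1}D$. We claim that

$$|W_{ij}|\le c\,d_id_j\,\tilde\rho(d_i/d_j),\qquad\forall i,j, \tag{8}$$

where $c$ depends only on $n,\gamma,\rho$.

If $d_i\ge d_j$, it suffices to use $\|G^{-1}\|\le1/\gamma$. Suppose that $d_i<d_j$, and let $r=(d_i/d_j)^{1/n}$. Arrange $d_1,\dots,d_n$ in increasing order. Between $d_i$ and $d_j$, two consecutive terms have ratio at most $r$. Split the indices into two groups at this gap, and let $G_0$ be the corresponding block diagonal part of $G$.

We have $G_0\succeq\gamma I$ and $(G_0^{-1})_{ij}=0$, and (4) gives $\|G-G_0\|\le n\rho(r)$. Therefore

$$|(G^{-1})_{ij}|\le\|G^{-1}(G_0-G)G_0^{-1}\|\le n\gamma^{-2}\rho(r),$$

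which proves (8).

(ii) We show that $\mathscr W$ is a Dini cone. Fix $u,v$, let $W$ be admissible in the definition of $\psi_{u,v}(s)$, and put $U=\langle u,Wu\rangle^{1/2}>0$. Since $W\succeq D^2/n$, there is $\lambda$, depending only on $u,v,n$, such that $d_i\le\lambda U$ when $u_i\ne0$ and $d_j\le\lambda$ when $v_j\ne0$. By (8),

$$s\le|\langle u,Wv\rangle|\le c'U\tilde\rho(U),$$

with $c'$ independent of $W$ and $s$. If $U\ge\sqrt s$, then $s^2/U^2\le s$. Otherwise, $s/U\le c'\tilde\rho(\sqrt s)$. Hence

$$s^2/\psi_{u,v}(s)\le s+c'^2\tilde\rho(\sqrt s)^2,$$

and (5) follows from (1).

(iii) Exhaust $\Omega=\operatorname{int}\operatorname{dom}q$ by bounded open boxes $\Omega_k$ with $\operatorname{cl}\Omega_k\subset\Omega_{k+1}$. Let $\chi_k$ be even mollifiers whose supports shrink to $0$ and satisfy $\operatorname{cl}\Omega_k+\operatorname{supp}\chi_k\subset\Omega$. Let $B_k\ge0$ be a smooth separable function on $\Omega_k$ which has a positive definite Hessian, tends to $+\infty$ at the boundary, and is at most $1/k$ on $\Omega_{k-1}$. Set $q_k=q*\chi_k+B_k$ on $\Omega_k$, and $q_k=+\infty$ elsewhere.

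The Hessians of $q_k$ are positive definite elements of $K(\rho,\gamma)$, and $\nabla q_k$ is a diffeomorphism of $\Omega_k$ onto $\mathbb R^n$. Thus $q_k^*$ is smooth, with Hessians in $\mathscr W$.

Jensen's inequality gives $q_k\ge q$, so $q_k^*\le q^*$. Since $q_k\to q$ pointwise on $\Omega$, we also have

$$\liminf_k q_k^*(z)\ge\sup_{x\in\Omega}\,[\langle z,x\rangle-q(x)]=q^*(z).$$

Hence $q_k^*\to q^*$ pointwise, and the result follows from (ii). □

## 3. The Dual Functional under the Dini Condition

For a finite convex function $f$, let $R(f)$ be its recession cone. It consists of the directions along which $f$ is nonincreasing, and it equals $\{u\mid f0^+(u)\le0\}$. It is also the recession cone of every nonempty level set (Ref. 9, Section 8). The summability of $\sigma_j$ enters through the following result.

**Proposition 3.1.** Let $f$ be bounded below and have the exchange property. Let $u\in R(f)$, and set

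$$F(x)=\lim_{t\to\infty}f(x+tu)=\inf_t f(x+tu).$$

For each $v\in R(F)$, there is $\epsilon>0$ such that $u+\epsilon v\in R(f)$.

**Proof.** We may assume $\inf f=0$. Write $f[x,t]=f(xv+tu)$ for real $x,t$, and put $M=f(0)$. Choose $J$ with $\sum_{j\ge J}\sigma_j\le1/4$, and fix $L,X>0$. For $t,\eta\ge0$, convexity and $f[0,t]\le M$ give

$$f[L+\eta,t]\ge f[L,t]-\eta M/L. \tag{9}$$

Define

$$t_j=2^{j+2}X,\qquad x_J=L+X,\qquad x_{j+1}=x_j+4X\sigma_j\quad(j\ge J).$$

Then $X\le x_j-L\le2X$, so that

$$\tau_j=t_j-2^j(x_j-L)\in[t_{j-1},t_j].$$

Apply (7) with

$$z=Lv+\tau_ju,\qquad a=t_j(u+2^{-j}\sigma_jv),\qquad a'=2^j(x_j-L)(u+2^{-j}v).$$

Using (9) and the monotonicity of $f[L,\cdot\,]$, we obtain

$$\begin{aligned}
f[x_j,t_j]-f[x_{j+1},t_{j+1}]&\le f[L,\tau_j]-f[L+4X\sigma_j,\tau_j+t_j]\\
&\le f[L,t_{j-1}]-f[L,t_{j+1}]+4X\sigma_jM/L.
\end{aligned} \tag{10}$$

By convexity, $f[x_j,t_j]\le\max(f[0,t_j],f[L+2X,t_j])$. Since $v\in R(F)$, this maximum tends to $F(0)\le M$. Summing (10) over $j\ge J$ therefore yields

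$$f[L+X,2^{J+2}X]\le M+2f[L,0]+XM/L.$$

Divide by $X$ and let $X\to\infty$. We get $f0^+(v+2^{J+2}u)\le M/L$. As $L$ is arbitrary and $J$ does not depend on it, $\epsilon=2^{-J-2}$ has the required property. □

The number $\epsilon$ depends on the plane spanned by $u$ and $v$. An induction on the dimension supplies the uniformity that we need.

**Proposition 3.2.** Let $f:\mathbb R^m\to\mathbb R$ be bounded below and have the exchange property. Then $R(f)$ is polyhedral, and the distance $d(\cdot\mid R(f))$ is bounded on each level set of $f$.

**Proof.** The case $m=0$ is trivial. Assume the result in dimension $m-1$.

(i) Let $u\in R(f)$ be a unit vector, and let $F$ be as in Proposition 3.1. This function is finite, bounded below, and constant along $u$. As a limit of translates of $f$, it has the exchange property. By induction, the recession cone $R_u$ of its restriction to $u^\perp$ has finitely many generators $r_i$.

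By Proposition 3.1 and convexity, there is one $\epsilon>0$ with $u+\epsilon r_i\in R(f)$ for all $i$. By Carathéodory's theorem, each $r\in R_u$ is a nonnegative combination of linearly independent generators, so the sum of its coefficients is at most a constant times $\|r\|$. Thus $u+r\in R(f)$ for all small $r\in R_u$.

Conversely, if $r\perp u$ and $u+r\in R(f)$, then $F(x+r)\le F(x)$ for all $x$, so $r\in R_u$. Hence there is $\epsilon_u>0$ such that, for $t>0$, $r\perp u$, and $\|r\|\le\epsilon_ut$,

$$tu+r\in R(f)\iff r\in R_u. \tag{11}$$

(ii) By (11), a small cube centered at $u$ meets $R(f)$ in a polytope. By compactness, finitely many such polytopes cover the unit vectors of $R(f)$. Their vertices generate $R(f)$, which is therefore polyhedral.

(iii) Suppose that $f(p^k)\le\lambda$ and $d(p^k\mid R(f))\to\infty$. Along a subsequence, $p^k/\|p^k\|\to u\in R(f)$. Write $p^k=t_ku+x^k$ with $x^k\perp u$. Then $t_k\to\infty$ and $x^k/t_k\to0$.

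Since $F(x^k)\le\lambda$, the induction hypothesis gives $r^k\in R_u$ with $x^k-r^k$ bounded. Thus $r^k/t_k\to0$, and (11) shows that $t_ku+r^k\in R(f)$ for large $k$. These points are at bounded distance from $p^k$, a contradiction. □

**Theorem 3.1.**

(a) A finite convex function which is bounded below and has the exchange property belongs to $\mathscr F$.

(b) Assume (H1). Suppose that $q$ is $(\rho,\gamma)$-separable with $\rho$ satisfying (1), or more generally that $q^*$ has the exchange property. Then (F1) and (F2) hold for all $A,b$ satisfying (H2). Moreover, $x^*(\cdot)$ is continuous on $A(\operatorname{dom}q)$.

**Proof.**

(i) Let $f$ be as in (a), and put $R=R(f)$. Choose $C>0$ such that $d(p\mid R)<C$ whenever $f(p)\le f(0)+1$.

Suppose that $d(p\mid R)\ge C$, and let $r$ be the projection of $p$ on $R$. The point $p'$ of the segment $[r,p]$ at distance $C$ from $r$ satisfies $d(p'\mid R)=C$. Hence $f(p')>f(0)+1\ge f(r)+1$. By convexity, every $g\in\partial f(p)$ has $\|g\|\ge1/C$.

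It follows that a stationary sequence, with subgradients $g^k\to0$, has the form $p^k=r^k+v^k$, where $r^k\in R$ and $v^k$ is bounded. For every $p$,

$$f(p)\ge f(p+r^k)\ge f(p^k)+\langle g^k,p-v^k\rangle.$$

Thus $f(p^k)\to\inf f$, which proves (a). Since $\langle g^k,r^k\rangle\le f(p^k+r^k)-f(p^k)\le0$, we also obtain

$$\limsup_k\langle g^k,p^k\rangle\le0. \tag{12}$$

(ii) In case (b), $h$ is bounded below by (2), and it has the exchange property by Proposition 2.2. This gives (F1). Let $g^k=\nabla h(p^k)\to0$ and $x^k=x(p^k)$. Fenchel's equality gives

$$q(x^k)=\langle g^k,p^k\rangle-h(p^k)\le\langle g^k,p^k\rangle+\alpha.$$

By (12), $\limsup q(x^k)\le\alpha$. Since $q$ is inf-compact and $Ax^k\to b$, the sequence $\{x^k\}$ is bounded and all its limit points solve (P). This proves (F2).

(iii) Let $b^k\to b$ in $A(\operatorname{dom}q)$. The dual functional for $b^k$ is bounded below, so it has a stationary sequence. By (F2) for $b^k$, we can choose $p^k$ with

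$$\|Ax(p^k)-b^k\|\le1/k,\qquad\|x(p^k)-x^*(b^k)\|\le1/k.$$

Then $Ax(p^k)\to b$, and (F2) for $b$ gives $x^*(b^k)\to x^*(b)$. □

**Remark 3.1.** Theorem 3.1 contains Theorem 3.3 of Ref. 3, and it dispenses with the relative interior condition used there. Under that condition, the dual level sets are sums of a subspace and a bounded set for any cost satisfying (H1); compare Ref. 5. Steps (i) and (ii) then apply with no restriction on the coupling.

**Remark 3.2.** Inequalities of type (7), imposed on the cells of a finite conic partition, were used in integer programming by Murota, Saito, and Weismantel (Ref. 10). Finitely generated cones of semidefinite matrices occur in Forsgren and Sporre (Ref. 11). Such cones satisfy $\psi_{u,v}(s)\ge cs$ for some $c=c(u,v)>0$, whereas (5) allows $\psi_{u,v}(s)$ to be as small as $s^2\log^{1+\epsilon}(1/s)$. The passage from local to global polyhedrality in Proposition 3.2 is a classical device; see Klee (Ref. 12).

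## 4. Sharpness of the Dini Condition

**4.1. A Perturbed Entropy in Three Variables.** Let $\rho$ be a modulus which violates (1), and let $0<\gamma<1$. Multiplying $\rho$ by a small constant only strengthens (3), so we assume that $\rho(1)\le1-\gamma$. Set

$$\mu(N)=N\rho(1/N),\qquad N\ge1.$$

The function $\mu$ is continuous and nondecreasing. It is unbounded, since otherwise $\rho(\delta)=O(\delta)$. Also, $\mu(N)/N$ is nonincreasing and at most $1-\gamma$. It follows that

$$\mu(N')\ge\theta\mu(N)\qquad\text{if } N,N'\ge1,\ \ 0<\theta\le1,\ \ N'\ge\theta N. \tag{13}$$

The divergence of the integral provides a slowly growing barrier.

**Proposition 4.1.** There exist $\ell\in(0,1)$ and a decreasing $C^\infty$ bijection $w:(0,2\ell)\to(0,\infty)$ such that

$$w''\ge1,\qquad 8|w'|\le\mu\big(\sqrt{w''}\big)\le\sqrt{w''},\qquad \tau|w'(\tau)|\le1/64. \tag{14}$$

**Proof.** For $y\ge1$, let $N_0(y)$ be the least $N\ge1$ with $\mu(N)\ge8y$. This function is nondecreasing, and $N_0(y)\ge8y$. We have

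$$\big(y/N_0(y)\big)^2\ge\rho(y^{-2})^2/64-y^{-2}. \tag{15}$$

Indeed, (15) is trivial if $\rho(y^{-2})\le8/y$. Otherwise, $N=8y/\rho(y^{-2})$ belongs to $[1,y^2]$. Then $\mu(N)\ge N\rho(y^{-2})=8y$, so that $N_0(y)\le N$.

Since (1) fails, (15) gives $\int_1^\infty yN_0(y)^{-2}dy=\infty$. Average $N_0(\theta y)$ against a smooth probability density in $\theta$ with compact support in $(1,2)$. This yields a $C^\infty$ function $N$ with $N_0(y)\le N(y)\le N_0(2y)$. Hence

$$\int_1^\infty\frac{y\,dy}{N(y)^2}=\infty,\qquad \tau(y):=\int_y^\infty\frac{dz}{N(z)^2}\le\frac1{64y}.$$

Put $2\ell=\tau(1)$. The map $\tau$ is a diffeomorphism of $(1,\infty)$ onto $(0,2\ell)$. Define

$$w(\tau(y))=\int_1^y\frac{z\,dz}{N(z)^2}.$$

Then $w'(\tau(y))=-y$ and $w''(\tau(y))=N(y)^2$, and all the assertions follow. □

**Theorem 4.1.** Let the modulus $\rho$ violate (1), and let $0<\gamma<1$. There is a strongly convex, $(\rho,\gamma)$-separable cost $q$ on $\mathbb R^3$, with bounded domain and of class $C^\infty$ in its interior, with the following properties. The problem

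$$\min\{q(x)\mid x_1=x_2=0\}$$

has the solution $(0,0,e^{-1})$, and $\inf h=e^{-1}$. Nevertheless, there is a sequence $\{p^k\}$ with $h(p^k)$ bounded and

$$\nabla h(p^k)\to0,\qquad\liminf_k h(p^k)>1/2>\inf h,\qquad x(p^k)\to(0,0,e^{-1/2}).$$

In particular, $h\notin\mathscr F_1$, and (F2) fails.

**Proof.**

(i) We first define the cost. Take a nonincreasing $C^\infty$ function $\epsilon:[0,\infty)\to(0,\ell/2]$ tending to $0$, and set

$$T(\xi,s)=w(\epsilon(s))-w(\xi+\epsilon(s))\ge0,\qquad0\le\xi\le\ell,\ s\ge0.$$

We can choose $\epsilon$ so that the partial derivatives satisfy $|T_{\xi s}|\le1/4$ and $|T_{\xi ss}|\le1/4$. To do so, let $\epsilon$ pass from $2^{-i}\ell$ to $2^{-i-1}\ell$, for $i=1,2,\dots$, by smooth steps which are constant near their ends. Since $w''$ and $w'''$ are bounded on $[2^{-i-1}\ell,3\ell/2]$, it suffices to stretch each step over a long enough interval. As $T(0,s)=0$, integration in $\xi$ gives

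$$|T_s|\le\xi/4,\qquad|T_{ss}|\le\xi/4. \tag{16}$$

On $\Omega=(0,\ell)^2\times(0,1)$, define

$$q(x)=\sum_{i=1}^3x_i\log x_i+x_1w(x_2)-x_3\,T(x_1,w(x_2)). \tag{17}$$

(ii) We now estimate its Hessian $H$. Write $w',w''$ for the derivatives at $x_2$, and put $\zeta=x_1+\epsilon(w(x_2))$. By (14) and (16),

$$\begin{aligned}
H_{11}&=1/x_1+x_3w''(\zeta),\\
H_{22}&=1/x_2+(x_1-x_3T_s)w''-x_3T_{ss}w'^2\ \ge\ 1+x_1w''/2,\\
H_{33}&=1/x_3.
\end{aligned}$$

All three entries are at least $1$. For the three pairs of indices, we have

$$\begin{aligned}
|H_{12}|&=|(1-x_3T_{\xi s})w'|\le\tfrac54|w'|,&\qquad H_{11}H_{22}&\ge w''/2,\\
|H_{13}|&=|w'(\zeta)|,& H_{11}H_{33}&\ge w''(\zeta),\\
|H_{23}|&=|T_sw'|\le x_1|w'|/4,& H_{22}H_{33}&\ge x_1w''/2.
\end{aligned}$$

Apply (13) with $\theta=1/\sqrt2$, $\theta=1$, and $\theta=\sqrt{x_1/2}$, respectively, and then (14). In each case,

$$2|H_{ij}|\le\mu(N_{ij}),\qquad N_{ij}=\sqrt{H_{ii}H_{jj}}. \tag{18}$$

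For $0<\delta\le1$, considering the cases $\delta\ge1/N_{ij}$ and $\delta<1/N_{ij}$, we find

$$\rho(\delta)(\delta H_{ii}+H_{jj}/\delta)\ge\rho(\delta)\max(N_{ij},1/\delta)\ge\mu(N_{ij}).$$

Thus (3) holds. By (18), each correlation $|H_{ij}|/N_{ij}$ is at most $(1-\gamma)/2$. Gershgorin's theorem then gives $H\succeq\gamma\operatorname{diag}H\succeq\gamma I$.

Extend $q$ by $+\infty$ outside $\Omega$, and take its closure. The resulting function is strongly convex and $(\rho,\gamma)$-separable. Its domain is bounded, so (H1) holds.

(iii) Next, we solve the primal problem. By (16), $T(\xi,s)\le T(\xi,0)+\xi s/4$. The sum of the last two terms of (17) is therefore at least $-T(x_1,0)$, which tends to $0$ with $x_1$. For fixed $x_2$, that sum itself tends to $0$ with $x_1$. Hence the closure satisfies

$$q(0,0,x_3)=x_3\log x_3,\qquad0\le x_3\le1.$$

Thus (H2) holds, the solution is $(0,0,e^{-1})$, and $\inf h=e^{-1}$ by (2).

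(iv) Let $x_2^k\downarrow0$, and put $\epsilon_k=\epsilon(w(x_2^k))$. Then $\epsilon_k\to0$ and $w(\epsilon_k)\to\infty$. For large $k$, define $x_1^k>0$ by

$$w(x_1^k+\epsilon_k)=w(\epsilon_k)-1/2.$$

The right side tends to infinity, so $x_1^k\to0$. Take $x_3^k=e^{-1/2}$. At $x^k\in\Omega$, we have $T=1/2$, and hence

$$\partial_3q(x^k)=\log x_3^k+1-T=0.$$

Therefore $\nabla q(x^k)=A^tp^k$, where $p^k=(\partial_1q(x^k),\partial_2q(x^k))$. It follows that

$$x(p^k)=x^k\to(0,0,e^{-1/2}),\qquad\nabla h(p^k)=(x_1^k,x_2^k)\to0.$$

Finally, at $x=x^k$,

$$h(p^k)=\langle\nabla q(x),x\rangle-q(x)=x_1+x_2+x_3+x_2w'(x_2)(x_1-x_3T_s)+x_3x_1w'(\zeta).$$

The fourth term tends to $0$, by (14) and (16). Since $x_1\le\zeta$, the last term lies in $[-x_3/64,0]$. Thus $h(p^k)$ is bounded, and its lower limit is at least $\frac{63}{64}e^{-1/2}>1/2$. □

Combining the two directions gives the threshold announced in the introduction.

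**Theorem 4.2.** Fix a modulus $\rho$, a number $\gamma\in(0,1)$, and $n\ge3$. Consider all problems (P) on $\mathbb R^n$ which satisfy (H1) and (H2) and have a $(\rho,\gamma)$-separable cost. The following statements are equivalent:

(a) $\rho$ satisfies (1);

(b) (F1) holds for all these problems;

(c) (F2) holds for all these problems;

(d) $x^*(\cdot)$ is continuous on $A(\operatorname{dom}q)$ for all these problems.

The equivalence persists if the costs are required to be strongly convex. It also persists if, in (b) and (c), only sequences with bounded dual values are considered.

**Proof.** Theorem 3.1 shows that (a) implies the other statements. If (a) fails, take the cost of Theorem 4.1 and add $\sum_{i>3}x_i^2/2$. Then (b) and (c) fail, even in their restricted forms. Since $x(p^k)=x^*(b^k)$ with $b^k=Ax(p^k)\to0$, statement (d) fails too. □

**Remark 4.1.** The dimensions in Theorem 4.1 are minimal. A finite convex function of one variable has the exchange property, so (F1) and (F2) always hold under (H1) and (H2) when $A$ has rank at most one. When $A$ has rank $n$, (F2) is immediate.

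**4.2. General Cones of Hessians.** If $q^*$ has Hessians in $K$, then $h$ has Hessians in

$$K_A=\operatorname{cl}\{AWA^t\mid W\in K\}.$$

We now determine when this information alone guarantees good asymptotic behavior. No coordinate system or modulus is involved.

**Theorem 4.3.** For a closed convex cone $K$ of positive semidefinite $n\times n$ matrices, the following statements are equivalent:

(a) $K$ is a Dini cone;

(b) for every $m$ and every $m\times n$ matrix $A$, each convex function $f:\mathbb R^m\to\mathbb R$ which is bounded below and has Hessians in $K_A$ belongs to $\mathscr F$.

When $n=2$, it suffices to take $A=I$ in (b). If (a) fails, there is a counterexample with $m=2$ which is nonnegative, is positively homogeneous of degree two, has a Lipschitz gradient, and does not belong to $\mathscr F_1$.

**Proof.**

(i) Assume (a). Inequalities (6) for $A^tu,A^tv$ on $K$ give the same inequalities for $u,v$ on $K_A$. By mollification, $f$ has the exchange property, and Theorem 3.1(a) applies.

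(ii) Suppose that (5) fails for $u,v$. These vectors are linearly independent, since a dependent pair satisfies $\psi_{u,v}(s)\ge cs$ for some $c>0$. Let $A$ have rows $v,u$. When $n=2$, this matrix is invertible, and a linear change of variables turns a counterexample for $K_A$ into one for $K$.

Let $\psi$ be the function $\psi_{e_2,e_1}$ of $K_A$, with $\psi(0)=0$. It is convex, and $\psi\le\psi_{u,v}$, so $\int_0^1s\,ds/\psi(s)=\infty$. Hence $\psi$ is finite on some interval $[0,2s_0]$, and $\psi(s)/s\to0$ as $s\downarrow0$. Set

$$B(\beta)=\begin{pmatrix}1&-\beta\\-\beta&\beta^2\end{pmatrix}.$$

For $0<s\le2s_0$, the infimum defining $\psi(s)$ is attained, by compactness. A minimizer $W$ has $W_{12}=-s$, since otherwise it could be scaled down. It satisfies $W_{22}/W_{11}\le\psi(s)^2/s^2$. Thus $W/W_{11}\to B(0)$ as $s\downarrow0$, and $B(0)\in K_A$.

Halve a minimizer for $2s$ and add a nonnegative multiple of $B(0)$. This shows that

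$$V(s)=\begin{pmatrix}1&-s\\-s&\kappa(s)\end{pmatrix}\in K_A,\qquad\kappa(s)=\tfrac12\psi(2s)\ge2s^2,\qquad0<s\le s_0.$$

(iii) Put $s_j=2^{-j}s_0$, $\kappa_j=\kappa(s_j)$, and $V_j=V(s_j)$. Since $s/\kappa(s)$ is nonincreasing and not integrable at $0$,

$$\sum_js_j^2/\kappa_j=\infty. \tag{19}$$

Let $L_j$ be the affine function which agrees with $\kappa$ at $s_{j+1}$ and $s_j$. As $L_j(s_j)>s_j^2$, the equation $L_j(\beta)=\beta^2$ has a largest root $\beta_j>s_j$. Then

$$V_j=(1-\theta_j)V_{j+1}+\theta_jB(\beta_j),\qquad\theta_j=\frac{s_j-s_{j+1}}{\beta_j-s_{j+1}}\in(0,1). \tag{20}$$

By convexity, $L_{j+1}\le L_j$ on $[s_{j+1},\infty)$, whence $\beta_{j+1}\le\beta_j$. Also, $L_j(0)\le0$, and the slope of $L_j$ is at most $2\kappa_j/s_j$. Consequently,

$$\beta_j\le2\kappa_j/s_j\to0,\qquad\theta_j\ge s_j^2/(4\kappa_j).$$

Define $S_0=1$, $S_{j+1}=(1-\theta_j)S_j$, and $c_j=\theta_jS_j>0$. By (19), $S_j\to0$. Multiplying (20) by $S_j$ and summing, we get

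$$\sum_{j\ge i}c_jB(\beta_j)=S_iV_i\in K_A,\qquad\sum_{j\ge i}c_j=S_i. \tag{21}$$

(iv) Put $\theta=s_0^2/\kappa_0\le1/2$ and $\beta=\kappa_0/s_0$, so that $V_0=(1-\theta)B(0)+\theta B(\beta)$. Define

$$2f(x,t)=\begin{cases}\sum_{j\ge0}c_j\,(x-\beta_jt)_+^2,&x\ge0,\\[2pt](1-\theta)x^2+\theta\,(x-\beta t)_+^2,&x\le0.\end{cases}$$

Each expression has a Lipschitz gradient. At $(0,t)$ with $t\ge0$, both have zero value and gradient. At $(0,t)$ with $t\le0$, both have the value and gradient of the quadratic form of $V_0$. Hence $\nabla f$ exists and is Lipschitz on $\mathbb R^2$.

For $x>0$, the set $\{j\mid x>\beta_jt\}$ has the form $\{j\ge i\}$. By (21), the Hessian of $f$ is therefore almost everywhere one of the matrices $S_iV_i$ in this half-plane. For $x<0$, it is almost everywhere $V_0$ or $(1-\theta)B(0)$. Thus $f$ is convex, has Hessians in $K_A$, and has minimum value $0$.

Since $\beta_j\to0$, we have $f(\beta_i,1)>0$. Let $z^i=(x_i,t_i)$ be the positive multiple of $(\beta_i,1)$ with $f(z^i)=1$. Only terms with $j>i$ contribute at this point. By the Cauchy–Schwarz inequality,

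$$\|\nabla f(z^i)\|^2\le(1+\beta_0^2)\Big(\sum_{j>i}c_j(x_i-\beta_jt_i)_+\Big)^2\le2(1+\beta_0^2)S_i\to0.$$

Hence $f\notin\mathscr F_1$. □

**Remark 4.2.** The function $f$ is itself a dual functional: take the strongly convex cost $f^*$, with $A=I$ and $b=0$. For $n=2$, Theorem 4.3 therefore classifies the closed convex cones of Hessians of $q^*$ which guarantee (F1) under (H1) and (H2). For a general cone with $n\ge3$, we do not claim that $f$ extends to a function on $\mathbb R^n$ with Hessians in $K$. For nearly separable costs, Theorem 4.1 supplies the cost directly. Costs which are not cofinite, such as the $\log x$ entropy of Section 3.3 in Ref. 3, are not covered here.

## References

1. TSENG, P., and BERTSEKAS, D. P., *Relaxation Methods for Problems with Strictly Convex Separable Costs and Linear Constraints*, Mathematical Programming, Vol. 38, pp. 303–321, 1987.
2. BERTSEKAS, D. P., HOSEIN, P. A., and TSENG, P., *Relaxation Methods for Network Flow Problems with Convex Arc Costs*, SIAM Journal on Control and Optimization, Vol. 25, pp. 1219–1243, 1987.
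3. AUSLENDER, A., *Asymptotic Properties of the Fenchel Dual Functional and Applications to Decomposition Problems*, Journal of Optimization Theory and Applications, Vol. 73, No. 3, 1992.
4. AUSLENDER, A., and CROUZEIX, J. P., *Well-Behaved Asymptotical Convex Functions*, Analyse Non Linéaire, Gauthier-Villars, Paris, France, pp. 101–122, 1989.
5. AUSLENDER, A., COMINETTI, R., and CROUZEIX, J. P., *Convex Functions with Unbounded Level Sets and Applications to Duality Theory*, SIAM Journal on Optimization, Vol. 3, pp. 669–687, 1993.
6. LI, G., *On the Asymptotically Well Behaved Functions and Global Error Bound for Convex Polynomials*, SIAM Journal on Optimization, Vol. 20, pp. 1923–1943, 2010.
7. TSENG, P., and BERTSEKAS, D. P., *Relaxation Methods for Problems with Strictly Convex Costs and Linear Constraints*, Mathematics of Operations Research, Vol. 16, pp. 462–481, 1991.
8. BOLTE, J., and PAUWELS, E., *Curiosities and Counterexamples in Smooth Convex Optimization*, arXiv:2001.07999, 2020.
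9. ROCKAFELLAR, R. T., *Convex Analysis*, Princeton University Press, Princeton, New Jersey, 1970.
10. MUROTA, K., SAITO, H., and WEISMANTEL, R., *Optimality Criterion for a Class of Nonlinear Integer Programs*, Operations Research Letters, Vol. 32, pp. 468–472, 2004.
11. FORSGREN, A., and SPORRE, G., *On Weighted Linear Least-Squares Problems Related to Interior Methods for Convex Quadratic Programming*, SIAM Journal on Matrix Analysis and Applications, Vol. 23, pp. 42–56, 2001.
12. KLEE, V., *Some Characterizations of Convex Polyhedra*, Acta Mathematica, Vol. 102, pp. 79–107, 1959.
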